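\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered,noend]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\xalg}{x_{\mathrm{alg}}}

\title{A One-Lemma Proof of Privacy and Accuracy\\
for Stochastic Gradient Descent in Network Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network operator who learns routes from recorded trips risks disclosing those trips. Tsao, Gopalakrishnan, Yang and Pavone showed that one pass of projected stochastic gradient descent, followed by one Gaussian perturbation, gives a routing policy that is differentially private and converges to the optimal policy. They proved the two guarantees by separate calculations.

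We obtain both from one short lemma. When the distance between two trajectories is measured in units of the current step size, it can grow only through errors in the gradient. Adding these errors gives privacy, and adding their squares gives accuracy. The algorithm and its noise level are unchanged, and a factor exponential in the squared condition number disappears from the error bound. The original bound also contains a stray constant that makes it false for some parameters. We determine these parameters exactly and recover the original bound for all others.
\end{abstract}

\section{Introduction}

Good routes through a congested network depend on demand, and demand is usually estimated from past requests. A request records where someone started and where they went. A published routing policy should therefore reflect overall demand while revealing little about any one request. Differential privacy \cite{DMNS06} makes the second requirement precise.

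Tsao, Gopalakrishnan, Yang and Pavone \cite{TGYP22} reconcile the two requirements by choosing one unit flow for each origin and destination. The feasible set is then public, and projected stochastic gradient descent (SGD) can be applied. Their main result has two parts, Theorems 2 and 3 of their paper. Adding Gaussian noise of scale $O(1/N)$ to the $N$th iterate makes it private, and the output is within $O(1/\sqrt N)$ of the optimal policy in expectation.

Their privacy proof differentiates the last iterate with respect to the data and bounds a product of Jacobians. Their accuracy proof derives a different recursion and unrolls it. Each then replaces products by exponentials, compares sums with integrals, and splits the step size schedule into two phases. None of these steps is needed.

\subsection{Statement of Contributions}

We prove both parts from a single comparison of two projected steps, Lemma~\ref{lem:step}. Let $d_k$ be the distance between two trajectories divided by the $k$th step size, and let $e_k$ be the gradient error at that step. The lemma gives
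\begin{equation}\label{eq:two}
d_k\le d_{k-1}+\norm{e_k}\quad\text{for privacy},\qquad
\E d_k^2\le \E d_{k-1}^2+\E\norm{e_k}^2\quad\text{for accuracy},
\end{equation}
and it remains only to sum over $k$. Beyond elementary calculus, probability and convexity, these proofs use one outside result, the Gaussian mechanism, which \cite{TGYP22} also uses.

Two points in the original statements need care: the range of $\epsilon$, and the stray constant in the error bound. Remarks~\ref{rem:eps} and~\ref{rem:printed} describe them. Appendix~\ref{app:sharp}, on which the main proofs do not depend, shows that the statements are false without a restriction on each.

\subsection{Related Work}

The closest earlier analysis is that of Wu et al.\ \cite{WLK17}. They perturb the output of SGD with essentially the same step sizes and prove a sensitivity bound of order $1/N$. They use the growth recursion of Hardt, Recht and Singer \cite{HRS16}, which compares two runs and rests on the classical fact that a gradient step on a smooth, strongly convex function is a contraction \cite{Pol87}. We take both ideas from these works. Convergence in \cite{WLK17} comes from a separate analysis of sampling without replacement.

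The usual convergence proof expands the squared distance to the optimum, applies strong convexity, and solves the resulting recursion by induction \cite{NJLS09,RSS12}. Lacoste-Julien, Schmidt and Bach \cite{LSB12} choose step sizes and weights that make the recursion telescope, and Stich \cite{Sti19} treats bounded step sizes in this way. Our rescaling is an instance of their device. Viewing SGD as a contraction perturbed by centered noise is also standard; see, for example, \cite{GPS20}. The description of the optimum as a fixed point of the projected step is classical and appears in \cite{TGYP22}.

The shortest route we know through this literature thus joins two arguments, each with its own one-step estimate and its own recursion. Our contribution is the observation that one estimate and one rescaling serve for both guarantees and for both phases of the schedule. The individual ingredients are not new.

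\section{Model}

This section recalls the setting of \cite{TGYP22}.

\subsection{Preliminaries}

Norms are Euclidean, and gradients are taken in $x$. For a nonempty closed convex set $\cX$, the projection $\Pi(z)$ is the point of $\cX$ nearest to $z$. The map $\Pi$ is $1$-Lipschitz. A point $y\in\cX$ equals $\Pi(z)$ if and only if
\begin{equation}\label{eq:proj}
(z-y)^\top(x-y)\le 0\quad\text{for all }x\in\cX.
\end{equation}

\subsection{Network, Demand, and Routing Policies}

The network is a strongly connected directed graph with $n$ vertices and $m$ edges. It is observed for $T$ minutes on each of $N$ days.

\begin{definition}[Demand]
A demand matrix $\Lambda\in\R_+^{n\times n}$ records the number $\Lambda(o,d)$ of requests per minute from $o$ to $d$. A data set $L=(\Lambda_1,\dots,\Lambda_N)$ holds one such matrix per day.
\end{definition}

\begin{definition}[Routing Policy]
A routing policy $x$ assigns to each pair $(o,d)$ a flow $x^{(o,d)}\in[0,1]^m$ carrying one unit from $o$ to $d$, with $x^{(o,o)}=0$. The policies form a compact convex set $\cX\subset\R^{n^2m}$ of diameter at most $n\sqrt m$.
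\end{definition}

The upper bound of $1$ on the entries is implicit in \cite{TGYP22}, which uses the same diameter bound. Let $F(x,\Lambda)$ be the cost of serving $\Lambda$ with policy $x$, for example the total travel time plus a regularizer. For an unknown demand distribution $\cQ$ with finite expected costs, the operator seeks the minimizer $x^*$ over $\cX$ of
\[
f(x):=\E_{\Lambda\sim\cQ}F(x,\Lambda).
\]

\subsection{Privacy Requirements}

\begin{definition}[Request Level Differential Privacy]
Two data sets are \emph{adjacent} if they differ in only one entry of one matrix, and there by at most $1/T$. A randomized algorithm $\mathcal A$ is \emph{$(\epsilon,\delta)$-differentially private} if
$\mathbb P[\mathcal A(L)\in S]\le e^\epsilon\,\mathbb P[\mathcal A(L')\in S]+\delta$
for all adjacent $L,L'$ and all measurable $S$.
\end{definition}

\subsection{Assumptions on the Cost Function}

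We keep the assumptions of \cite{TGYP22} and their numbering. They apply to all $x,x'\in\cX$ and all $\Lambda$ allowed by the first, with constants $0<\alpha<\beta$ and $C>0$.

\begin{assumption}[Bounded Demand]\label{a:dem}
The entries of $\Lambda$ lie in $[0,\lambda_{\max}]$.
\end{assumption}
\begin{assumption}[Gradient Moment]\label{a:var}
$\E_{\Lambda\sim\cQ}\norm{\nabla F(x,\Lambda)}^2\le K^2$.
\end{assumption}
\begin{assumption}[Differentiability]\label{a:diff}
$F(\cdot,\Lambda)$ is twice differentiable.
\end{assumption}
\begin{assumption}[Strong Convexity]\label{a:sc}
$F(x',\Lambda)-F(x,\Lambda)-\nabla F(x,\Lambda)^\top(x'-x)\ge\frac\alpha2\norm{x'-x}^2$.
\end{assumption}
\begin{assumption}[Smoothness]\label{a:sm}
$F(x',\Lambda)-F(x,\Lambda)-\nabla F(x,\Lambda)^\top(x'-x)\le\frac\beta2\norm{x'-x}^2$.
\end{assumption}
\begin{assumption}[Dependence on Demand]\label{a:mixed}
$\norm{\partial\,\nabla F(x,\Lambda)/\partial\Lambda(o,d)}\le C$ for every $(o,d)$.
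\end{assumption}

\section{Private Network Routing Optimization}

Algorithm~\ref{alg} is the algorithm of \cite{TGYP22}.\footnote{Their pseudocode has a plus sign in the gradient step. This is a misprint: their proofs use the minus sign.} We write it in terms of the reciprocal step sizes
\[
w_k:=\max\Big(\alpha k,\ \frac{\beta}{\min(1,2\alpha)}\Big),\qquad k\ge0.
\]
For every $k\ge1$ they satisfy
\begin{equation}\label{eq:w}
w_k\ge\beta\qquad\text{and}\qquad w_k-\alpha\le w_{k-1}.
\end{equation}

\begin{theorem}[Privacy Guarantee]\label{thm:priv}
The iterates $x_N,x_N'$ computed from adjacent data sets satisfy $\norm{x_N-x_N'}\le C/(Tw_N)$. Algorithm~\ref{alg} is $(\epsilon,\delta)$-differentially private for all $\epsilon,\delta\in(0,1)$.
\end{theorem}

\begin{theorem}[Performance Guarantee]\label{thm:perf}
If $\Lambda_1,\dots,\Lambda_N$ are independent with distribution $\cQ$, then
\begin{equation}\label{eq:mse}
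\E\norm{\xalg-x^*}^2\le\frac{NK^2+w_0^2\norm{x_0-x^*}^2}{w_N^2}+n^2m\,\sigma^2.
\end{equation}
In particular,
\begin{equation}\label{eq:mean}
\E\norm{\xalg-x^*}\le\frac{K}{\alpha\sqrt N}
+\frac{n\sqrt m}{N}\left(\frac{\beta}{\alpha\min(1,2\alpha)}
+\frac{C}{\epsilon\alpha T}\sqrt{2\ln\frac{1.25}{\delta}}\right).
\end{equation}
\end{theorem}

The complete proofs are in Appendices~\ref{app:priv} and~\ref{app:perf}.

\begin{algorithm}[ht]
\caption{Private projected SGD \cite{TGYP22}}\label{alg}
\KwIn{data $\Lambda_1,\dots,\Lambda_N$, parameters $\epsilon,\delta$, and a point $x_0\in\cX$ fixed in advance}
\For{$k=1,\dots,N$}{
 $x_k\leftarrow\Pi\big(x_{k-1}-\nabla F(x_{k-1},\Lambda_k)/w_k\big)$\;
}
$s\leftarrow C/(Tw_N)$ and $\sigma\leftarrow (s/\epsilon)\sqrt{2\ln(1.25/\delta)}$\;
Draw $Z\sim\mathcal N(0,\sigma^2I)$ independently of the data\;
\Return $\xalg:=\Pi(x_N+Z)$\;
\end{algorithm}

\begin{remark}[Range of the privacy parameters]\label{rem:eps}
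Theorem 2 of \cite{TGYP22} states no range for $\epsilon$ and $\delta$. The range $(0,1)$ is the one that paper calls meaningful, and the one in which the Gaussian mechanism it cites is proved. The claim fails for large $\epsilon$; see Appendix~\ref{app:eps}.
\end{remark}

\begin{remark}[The original error bound]\label{rem:printed}
Put $\Gamma:=\exp\big(\pi^2\beta^2/(12\alpha^2)\big)>2$. Theorem 3 of \cite{TGYP22} is \eqref{eq:mean} with $K$ multiplied by $C\Gamma$ and $\beta$ multiplied by $\Gamma$. Hence \eqref{eq:mean} implies it whenever $C\Gamma\ge1$, for instance whenever $C\ge\frac12$. For all parameters, \eqref{eq:mean} gives the asymptotic rate claimed there.

For every $(\alpha,\beta,C)$ with $C\Gamma<1$, the original inequality has a counterexample, because the coefficient $K/\alpha$ in \eqref{eq:mean} cannot be lowered (Appendix~\ref{app:const}). The stray $C$ enters in Appendix C.3 of \cite{TGYP22}, where an estimate from the privacy proof is reused with $C$ removed from its left side only.
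\end{remark}

\subsection{Discussion}

The passage from sensitivity to privacy is the following standard result.

\begin{theorem}[Gaussian Mechanism; {\cite[Theorem A.1]{DR14}}, {\cite[Theorem 1]{BW18}}]\label{thm:gauss}
Let $\epsilon,\delta\in(0,1)$, and let $h$ map data sets to $\R^p$ with $\norm{h(L)-h(L')}\le s$ for all adjacent $L,L'$. If $Z\sim\mathcal N(0,\sigma^2I)$ with $\sigma=(s/\epsilon)\sqrt{2\ln(1.25/\delta)}$, then $h(L)+Z$ is $(\epsilon,\delta)$-differentially private.
\end{theorem}

To see why distances should be multiplied by $w_k$, consider the scalar cost $\frac12(x-\Lambda)^2$ with no constraint and $w_k=k$. Then $x_k$ is the sample mean, and $w_kx_k=\Lambda_1+\dots+\Lambda_k$. Both guarantees are evident for this sum. Changing one term changes the sum by the same amount, and the variances of independent terms add.

In general $w_kx_k$ is not a sum, but Lemma~\ref{lem:step} shows that the two facts survive as the inequalities \eqref{eq:two}. A gradient step multiplies distances by at most $1-\alpha/w_k$, which is at most $w_{k-1}/w_k$ by \eqref{eq:w}. The contraction therefore pays for the change of scale, whether or not the step size has begun to decrease.

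The argument compares points and never differentiates the projection, so it covers the projected algorithm directly. The privacy calculation in \cite{TGYP22} is carried out for the update without projection.

\section{Conclusions}

Privacy and accuracy of Algorithm~\ref{alg} follow from the same comparison. For privacy, the second trajectory is a run on adjacent data. For accuracy, it is the constant trajectory at the optimum. The sensitivity bound and \eqref{eq:mse} hold, with the same proofs, for any nonempty closed convex $\cX$ and any schedule satisfying \eqref{eq:w}, and $K^2$ need only bound the variance of the gradient. Smoothness is essential to the lemma, so the extension to nonsmooth costs proposed in \cite{TGYP22} would need a different argument.

\begin{thebibliography}{DMNS06}

\bibitem[BW18]{BW18}
B.~Balle and Y.-X.~Wang. Improving the Gaussian mechanism for differential privacy: analytical calibration and optimal denoising. \emph{ICML}, 2018. arXiv:1805.06530.

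\bibitem[DMNS06]{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.

\bibitem[DR14]{DR14}
C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4):211--407, 2014.

\bibitem[GPS20]{GPS20}
R.~Grazzi, M.~Pontil and S.~Salzo. Convergence properties of stochastic hypergradients. arXiv:2011.07122, 2020.

\bibitem[HRS16]{HRS16}
M.~Hardt, B.~Recht and Y.~Singer. Train faster, generalize better: stability of stochastic gradient descent. \emph{ICML}, 2016. arXiv:1509.01240.

\bibitem[LSB12]{LSB12}
S.~Lacoste-Julien, M.~Schmidt and F.~Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

\bibitem[NJLS09]{NJLS09}
A.~Nemirovski, A.~Juditsky, G.~Lan and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM Journal on Optimization}, 19(4):1574--1609, 2009.

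\bibitem[Pol87]{Pol87}
B.~T.~Polyak. \emph{Introduction to Optimization}. Optimization Software, 1987.

\bibitem[RSS12]{RSS12}
A.~Rakhlin, O.~Shamir and K.~Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. \emph{ICML}, 2012. arXiv:1109.5647.

\bibitem[Sti19]{Sti19}
S.~U.~Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019.

\bibitem[TGYP22]{TGYP22}
M.~Tsao, K.~Gopalakrishnan, K.~Yang and M.~Pavone. Differentially private stochastic convex optimization for network routing applications. arXiv:2210.14489, 2022.

\bibitem[vdV98]{vdV98}
A.~W.~van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[WLK+17]{WLK17}
X.~Wu, F.~Li, A.~Kumar, K.~Chaudhuri, S.~Jha and J.~Naughton. Bolt-on differential privacy for scalable stochastic gradient descent-based analytics. \emph{SIGMOD}, 2017. arXiv:1606.04722.

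\end{thebibliography}

\appendix

\section{Notation}

\begin{center}
\begin{tabular}{|c|l|}
\hline
Symbol & Meaning\\ \hline
$\cX,\ \Pi$ & The set of routing policies and the projection onto it\\ \hline
$f,\ x^*$ & The expected cost and its minimizer over $\cX$\\ \hline
$\bar g(x)$ & The mean gradient $\E_{\Lambda\sim\cQ}\nabla F(x,\Lambda)$\\ \hline
$w_k$ & The reciprocal of the $k$th step size\\ \hline
$d_k$ & The distance between two trajectories after step $k$, times $w_k$\\ \hline
$e_k$ & The gradient error at step $k$\\ \hline
$s,\ \sigma$ & The sensitivity bound and noise scale of Algorithm~\ref{alg}\\ \hline
\end{tabular}
\end{center}

\section{Privacy Analysis (Proof of Theorem~\ref{thm:priv})}\label{app:priv}

Both theorems rest on the following lemma. Write $\bar g(x):=\E_{\Lambda\sim\cQ}\nabla F(x,\Lambda)$.

\begin{lemma}[One-Step Comparison]\label{lem:step}
Let $g$ be either $\bar g$ or $\nabla F(\cdot,\Lambda)$ for a fixed $\Lambda$. Given $k\ge1$, points $x,y\in\cX$ and a vector $e$, set
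\[
x^+=\Pi\Big(x-\frac{g(x)+e}{w_k}\Big),\qquad y^+=\Pi\Big(y-\frac{g(y)}{w_k}\Big).
\]
There is a vector $v$, continuous in $(x,y)$ and not depending on $e$, such that
\[
w_k\norm{x^+-y^+}\le\norm{v-e}\qquad\text{and}\qquad\norm v\le w_{k-1}\norm{x-y}.
\]
\end{lemma}

We first deduce privacy and then prove the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:priv}]
Let $x_k,x_k'$ be the iterates on adjacent data sets $(\Lambda_k),(\Lambda_k')$, and put $d_k=w_k\norm{x_k-x_k'}$. Apply Lemma~\ref{lem:step} to $x_{k-1}$ and $x'_{k-1}$ with $g=\nabla F(\cdot,\Lambda_k')$ and
\[
e_k=\nabla F(x_{k-1},\Lambda_k)-\nabla F(x_{k-1},\Lambda_k').
\]
The triangle inequality gives $d_k\le d_{k-1}+\norm{e_k}$. At most one $e_k$ is nonzero, and its norm is at most $C/T$ by Assumption~\ref{a:mixed} and the mean value inequality. Since $d_0=0$, we get $d_N\le C/T$, that is, $\norm{x_N-x_N'}\le s$. By Theorem~\ref{thm:gauss}, $x_N+Z$ is $(\epsilon,\delta)$-differentially private, and hence so is its image under the fixed map $\Pi$.
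\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
The assumptions control curvature only along $U:=\operatorname{span}(\cX-\cX)$, so let $P$ be the orthogonal projection onto $U$. Define
\[
R(z):=w_kz-Pg(z),\qquad v:=R(x)-R(y).
\]
By \eqref{eq:proj}, adding a vector orthogonal to $U$ to the argument of $\Pi$ does not change its value. Thus $x^+=\Pi\big((R(x)-e)/w_k\big)$ and $y^+=\Pi\big(R(y)/w_k\big)$. The first inequality follows because $\Pi$ is $1$-Lipschitz.

The second inequality says that $R$ is $w_{k-1}$-Lipschitz on $\cX$. This property is preserved by averaging over $\Lambda$, so we may take $g=\nabla F(\cdot,\Lambda)$. Let $H$ be the Hessian at a relative interior point of $\cX$. By Taylor's formula, Assumptions~\ref{a:diff}--\ref{a:sm} give $\alpha\norm u^2\le u^\top Hu\le\beta\norm u^2$ for $u\in U$. The derivative $w_kI-PH$ of $R$ therefore acts on $U$ as a symmetric operator with eigenvalues in
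\[
[\,w_k-\beta,\ w_k-\alpha\,]\subseteq[\,0,\ w_{k-1}\,],
\]
where the inclusion is \eqref{eq:w}. The mean value inequality gives the Lipschitz bound on the relative interior of $\cX$, and continuity extends it to $\cX$.
\end{proof}

\section{Performance Analysis (Proof of Theorem~\ref{thm:perf})}\label{app:perf}

\begin{proof}
We first check that a step along $\bar g$ leaves $x^*$ fixed. For $x\in\cX$ and $t\in(0,1]$, optimality and the expectation of Assumption~\ref{a:sm} give
\[
0\le f\big(x^*+t(x-x^*)\big)-f(x^*)\le t\,\bar g(x^*)^\top(x-x^*)+\tfrac12\beta t^2\norm{x-x^*}^2.
\]
Dividing by $t$ and letting $t\to0$ shows that $\bar g(x^*)^\top(x-x^*)\ge0$. By \eqref{eq:proj}, $x^*=\Pi\big(x^*-\bar g(x^*)/w_k\big)$.

Now put $d_k=w_k\norm{x_k-x^*}$. Apply Lemma~\ref{lem:step} to $x_{k-1}$ and $x^*$ with $g=\bar g$ and
\[
e_k=\nabla F(x_{k-1},\Lambda_k)-\bar g(x_{k-1}).
\]
The resulting vector $v_k$ is a function of $x_{k-1}$, which is independent of $\Lambda_k$. Given $x_{k-1}$, the error $e_k$ has mean zero and, by Assumption~\ref{a:var}, second moment at most $K^2$. Hence
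\[
\E d_k^2\le\E\norm{v_k-e_k}^2=\E\norm{v_k}^2+\E\norm{e_k}^2\le\E d_{k-1}^2+K^2,
\]
and so $\E d_N^2\le d_0^2+NK^2$. Since $\Pi$ is $1$-Lipschitz and fixes $x^*$, and $Z$ is centered and independent of $x_N$,
\[
\E\norm{\xalg-x^*}^2\le\E\norm{x_N-x^*+Z}^2=\frac{\E d_N^2}{w_N^2}+n^2m\,\sigma^2.
\]
This proves \eqref{eq:mse}. To obtain \eqref{eq:mean}, apply Jensen's inequality, bound the square root of the sum by the sum of the square roots, and use $w_N\ge\alpha N$ and $\norm{x_0-x^*}\le n\sqrt m$.
\end{proof}

\section{Necessity of the Parameter Restrictions}\label{app:sharp}

This appendix justifies Remarks~\ref{rem:eps} and~\ref{rem:printed}. It plays no part in the proofs above.

\subsection{Large $\epsilon$}\label{app:eps}

The calibration in Theorem~\ref{thm:gauss} is known to fail for large $\epsilon$ \cite{BW18}, and the final projection does not rescue it. Fix $\delta\in(0,1)$ and any adjacent $L,L'$ with $\Delta:=\norm{x_N-x_N'}>0$. Let $q=\mathbb P[\norm Z\ge\Delta/2]$. The event $\norm{\xalg-x_N}<\Delta/2$ has probability at least $1-q$ on input $L$ and at most $q$ on input $L'$. Privacy would thus require $1-q\le e^\epsilon q+\delta$. But $\sigma$ is proportional to $1/\epsilon$, so $q=e^{-\Omega(\epsilon^2)}$, and the inequality fails as $\epsilon\to\infty$.

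\subsection{The leading coefficient}\label{app:const}

\begin{theorem}[Sharpness of $K/\alpha$]\label{thm:sharp}
Fix $0<\alpha<\beta$, $C>0$ and $\gamma<1$. There are a network, a regularized travel time $F$, and a family of distributions $\cQ$ satisfying Assumptions~\ref{a:dem}--\ref{a:mixed}, with these $\alpha,\beta,C$ and common $K,\lambda_{\max}$, such that every sequence of estimators $\hat x_N$ based on $N$ samples satisfies
\[
\liminf_{N\to\infty}\ \sup_{\cQ}\ \sqrt N\,\E\norm{\hat x_N-x^*}>\gamma K/\alpha .
\]
\end{theorem}

If $C\Gamma<1$, taking $\gamma=C\Gamma$ and $\hat x_N=\xalg$ contradicts the original bound of Remark~\ref{rem:printed}.

We use a special case of the H\'ajek--Le Cam local asymptotic minimax theorem \cite[Theorem 8.11]{vdV98}. Suppose we observe $N$ independent copies of $(B_1,\dots,B_r)$, whose coordinates are independent with $B_i\sim\mathrm{Bernoulli}(\theta_i)$. For $0<\tau<1$ and any estimators $\hat\theta_N$,
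\begin{equation}\label{eq:lam}
\liminf_{N\to\infty}\ \sup_{\theta\in(0,\tau)^r}\sqrt N\,\E\norm{\hat\theta_N-\theta}\ge\sqrt{\tau(1-\tau)}\ \E\norm W,\qquad W\sim\mathcal N(0,I_r).
\end{equation}
This is the cited theorem at $(t,\dots,t)$, where the Fisher information is $I_r/(t(1-t))$, followed by $t\uparrow\tau$. Jensen's inequality extends it to randomized estimators.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $r\ge2$. Take vertices $a,z,o_1,\dots,o_r$, edges $z\to o_i\to a$ and $a\to z$, and a detour of $r$ edges from $a$ to $z$ through new vertices. Give each detour edge the constant latency $C/\sqrt r$, and all other edges latency zero. The latency vector $c$ has norm $C$. The cost
\[
F(x,\Lambda)=\sum_{(o,d)}\Lambda(o,d)\,c^\top x^{(o,d)}+\frac\alpha2\norm x^2
\]
belongs to the model of \cite[Section 3.4]{TGYP22} and satisfies Assumptions~\ref{a:diff}--\ref{a:mixed}.

Choose an integer $M$ with $\tau:=\alpha/(MC\sqrt r)\in(0,1)$. For $\theta\in(0,\tau)^r$, let $\Lambda(o_i,z)=MB_i$, with no other demand. Assumption~\ref{a:dem} holds with $\lambda_{\max}=M$. By Minkowski's inequality, Assumption~\ref{a:var} holds with
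\[
K=\alpha n\sqrt m+CM\sqrt{r\tau}=\alpha\big(n\sqrt m+\tau^{-1/2}\big).
\]

The expected cost separates over the pairs $(o,d)$, and only the blocks $(o_i,z)$ depend on $\theta$. Removing flow from a cycle lowers the cost. The optimal flow from $o_i$ to $z$ therefore sends some share $\rho_i$ along the detour and the rest along $a\to z$. Its cost is
\[
\alpha\Big(\frac{\theta_i\rho_i}{\tau}+\frac{1+r\rho_i^2+(1-\rho_i)^2}{2}\Big),
\qquad\text{which is least at}\qquad\rho_i=\frac{1-\theta_i/\tau}{r+1}.
\]
Changing $\rho_i$ changes $r+1$ coordinates by the same absolute amount. So $\theta\mapsto x^*$ is affine and multiplies all distances by $1/(\tau\sqrt{r+1})$. Projecting $\hat x_N$ onto the affine hull of its image and inverting the map gives an estimator with $\norm{\hat\theta_N-\theta}\le\tau\sqrt{r+1}\,\norm{\hat x_N-x^*}$. By \eqref{eq:lam},
\[
\liminf_{N\to\infty}\ \sup_\theta\sqrt N\,\E\norm{\hat x_N-x^*}
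\ \ge\ \sqrt{\frac{1-\tau}{\tau}}\,\frac{\E\norm W}{\sqrt{r+1}}
\ =\ \frac K\alpha\cdot\frac{\E\norm W}{\sqrt{r+1}}\cdot\frac{\sqrt{1-\tau}}{1+n\sqrt{m\tau}}.
\]
The middle factor tends to $1$ as $r\to\infty$, so fix $r$ for which it exceeds $\gamma$. This also fixes $n$ and $m$. The last factor tends to $1$ as $M\to\infty$, which completes the proof.
\end{proof}

\end{document}
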